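# The Sample Cost of Low-rank Solutions in Stochastic and Nonsmooth Matrix Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garber and Kaplan showed that a stochastic, strongly convex and nonsmooth matrix problem with a low-rank optimum can be solved from $\tilde O(1/\varepsilon)$ samples using only low-rank SVDs. The matrix their method returns may have high rank. We show that this cannot be avoided, and we determine the exact price of a low-rank output.

Suppose the optimum has rank $r\ge2$ and the output may have rank $k\ge r$. Then the sample complexity of efficient algorithms is
$$\Theta\left(\frac{\sigma^2}{\alpha\varepsilon}\left(1+\frac rk\cdot\frac{\min\{\beta,L^2/\varepsilon\}}{\alpha}\right)\right),$$
where $\sigma^2$ is the variance, $\alpha$ is the strong convexity parameter, and $L,\beta$ are the Lipschitz and smoothness parameters of the deterministic regularizer. The lower bound is unconditional for a black-box regularizer. For an explicit regularizer it holds for every fixed $k$ unless NP = RP. Unlimited computation or unlimited rank removes the second term.

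We also prove a gap for $\ell_1$-regularized low-rank and sparse estimation with Gaussian noise. Unless NP = RP, no polynomial-time algorithm with $\mathrm{poly}(d)\,\varepsilon^{-2+\gamma}$ samples can return a $d\times d$ solution of rank at most $d^{1-\gamma}$, even when the optimum has rank two. Both exponents are optimal.

## 1 Introduction

Many estimation tasks look for a matrix that has low rank together with some further structure. The usual convex formulation promotes low rank by a trace constraint and the further structure by a nonsmooth penalty. Let $\mathcal S_d=\{X\in\mathbb S^d: X\succeq0,\ \mathrm{Tr}\,X\le1\}$, and let $\|\cdot\|$ be the Frobenius norm. We study the model
$$\min_{X\in\mathcal S_d}\ f(X):=\frac\alpha2\|X-\bar M\|^2+R(X),\qquad \bar M=\mathbb E_{M\sim\mathcal D}[M],\tag{1}$$
where $R$ is convex and $\mathcal D$ is available through samples. The main example is low-rank and sparse estimation [18], which uses the entrywise $\ell_1$ norm:
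$$\min_{X\in\mathcal S_d}\ \frac12\|X-\bar M\|^2+\|X\|_1.\tag{2}$$

Garber and Kaplan [10] treat a class of problems that contains (1). They combine variance reduction with the weak proximal steps of [1], each of which needs only an SVD of rank $r=\mathrm{rank}(X^*)$, where $X^*$ is the optimum. The leading term of their sample complexity is the optimal $\sigma^2/(\alpha\varepsilon)$. They stress that this term is free of the smoothness parameter $\beta$, which is of order $1/\varepsilon$ once $R$ has been smoothed.

Their output, however, is a convex combination of about $(\beta/\alpha)\log(1/\varepsilon)$ matrices of rank $r$, so it may have full rank. Truncating it does not repair this. An $\varepsilon$-optimal point can lie at distance of order $\sqrt\varepsilon$ from $X^*$, and moving it that far can raise a nonsmooth objective by order $\sqrt\varepsilon$.

Later work does not settle the matter. Garber [9] proved that weak proximal methods cannot be accelerated. Those bounds count oracle calls to a hidden feasible set, and do not apply when the set is $\mathcal S_d$ and full SVDs are allowed. Tradeoffs between sparsity and conditioning appear in [20], but they concern the optimization error rather than the number of samples.

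The closest result we know is due to Zhang, Wainwright and Jordan [22]. Assuming NP $\not\subset$ P/poly, they show that efficient regression estimators with exactly the true sparsity lose a factor determined by the conditioning of the design. Foster, Karloff and Thaler [8] allow a subpolynomial increase in sparsity under a stronger assumption. In that setting no efficient dense estimator is known to attain the optimal rate either. The gaps for sparse PCA [4] rest on the planted clique conjecture. Hardness results for positive semidefinite completion [12, 5] do not transfer directly, because the low-rank solution of (1) is the minimizer of a convex program and is easy to approximate given enough samples.

This leaves the following question.

*Can an efficient algorithm keep the optimal sample complexity of [10] and also return a low-rank matrix?*

We show that it cannot, and we find the exact tradeoff. We work under the following assumption.

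**Assumption 1.**
- $\alpha^2\,\mathbb E\|M-\bar M\|^2\le\sigma^2$.
- $R$ is convex, $L$-Lipschitz and $\beta$-smooth. Here $L,\beta\in(0,\infty]$ are not both infinite, and an infinite value imposes no condition.
- The minimizer $X^*$ of (1) has rank at most $r$.

The first item is the usual bound on the variance of stochastic gradients. A sample $M$ reveals the whole function $\frac\alpha2\|X-M\|^2$, so our lower bounds also cover variance-reduced methods. Put
$$\beta_\varepsilon=\min\Big\{\beta,\frac{L^2}\varepsilon\Big\},\qquad N^*=\frac{\sigma^2}{\alpha\varepsilon}\Big(1+\frac rk\cdot\frac{\beta_\varepsilon}\alpha\Big).$$
Table 1 summarizes the results.

| Result | Output rank | Computation | #Samples |
|---|---|---|---|
| Garber and Kaplan [10] | $r\frac\beta\alpha\log\frac1\varepsilon$ | polynomial | $O(\sigma^2/\alpha\varepsilon)$ |
| Theorem 1(b) | $r$ | unlimited | $O(\sigma^2/\alpha\varepsilon)$ |
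| Theorem 1(a) | $k$ | polynomial | $O(N^*)$ |
| Theorem 2 | $k$ | black-box $R$ | $\Omega(N^*)$ |
| Theorem 3 | any fixed $k$ | polynomial | $\Omega(N^*)$ |
| Theorem 4, Problem (2) | $d^{1-\gamma}$ | polynomial | not $d^{O(1)}\varepsilon^{-2+\gamma}$ |

*Table 1: Leading terms of the sample complexity. The last two rows assume NP ≠ RP.*

### 1.1 Organization of this paper

Section 2 gives the algorithm and states the results. Section 3 proves the matching bounds for Model (1). Section 4 proves the lower bound for Problem (2).

## 2 Algorithm and Results

We call $X\in\mathcal S_d$ an *$(\varepsilon,k)$-solution* if $\mathrm{rank}(X)\le k$ and $f(X)-f(X^*)\le\varepsilon$. An algorithm *succeeds* on an instance if it returns an $(\varepsilon,k)$-solution with probability at least $3/4$.

### 2.1 Why the output rank affects the sample complexity

Take $r=2$, and suppose the second eigenvalue of $X^*$ is $\delta\approx\sigma/(\alpha\sqrt N)$. Then $N$ samples may reveal nothing about the second eigenvector. A convex method can spread the mass $\delta$ over many directions, keep $R$ small, and pay only $\alpha\delta^2$.

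An output of rank $k$ has to concentrate this mass. Unless it finds a good direction, it pays about $L\delta/\sqrt k$. A good direction exists, but the algorithm must extract it from $R$ alone, and we make that task hard. More samples would reveal the direction, so samples can substitute for computation.

Algorithm 1 attains the resulting bound. A small trace penalty controls the tail of the spectrum, and the tail is then subsampled by Maurey's method, as in [20]. The last step handles $k<2r$.

**Algorithm 1 (Penalize and subsample).** Input: $r\le k$ and $\varepsilon_0>0$.

1. Let $\hat M$ be the mean of $\lceil32\sigma^2/(\alpha\varepsilon_0)\rceil$ samples. Put $\hat f(X)=\frac\alpha2\|X-\hat M\|^2+R(X)$.
2. With $\nu=\sqrt{\alpha\varepsilon_0/r}$, find $\hat X\in\mathcal S_d$ that minimizes $\hat f+\nu\,\mathrm{Tr}$ up to error $\varepsilon_0/4$.
3. Write $\hat X=\sum_i\lambda_iu_iu_i^\top$ with $\lambda_1\ge\lambda_2\ge\cdots$, and let $t=\sum_{i>r}\lambda_i$. If $t=0$, return $\hat X$.
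4. Let $j=\max\{r,k-r\}$. Draw $i_1,\dots,i_j>r$ independently with probabilities $\lambda_i/t$. Put $Y=\sum_{i\le r}\lambda_iu_iu_i^\top+\frac tj\sum_{l=1}^ju_{i_l}u_{i_l}^\top$.
5. If $k\ge2r$, return $Y$. Otherwise write $Y=\sum_{i\le2r}\mu_iv_iv_i^\top$ with $\mu_1\ge\mu_2\ge\cdots$, padding with zeros if needed, and return $\sum_{i\le r}(\mu_i+\mu_{r+i})v_iv_i^\top$.

Step 2 is a deterministic convex problem. The proximal gradient or subgradient method solves it with a number of queries to $R$ that is polynomial in the parameters and independent of $d$. In the upper bound we treat eigendecompositions as exact. In the lower bounds, a polynomial-time algorithm is a randomized Turing machine with rational output.

### 2.2 Outline of main results

**Theorem 1 (upper bounds).** *Let Assumption 1 hold and let $k\ge r$.*

*(a) For an explicit choice of $\varepsilon_0$, Algorithm 1 succeeds with $O(1+N^*)$ samples.*

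*(b) If $\hat f$ is built from $\lceil8\sigma^2/(\alpha\varepsilon)\rceil$ samples, then with probability at least $3/4$ every $X\in\mathcal S_d$ with $\hat f(X)\le\hat f(X^*)$ is $\varepsilon$-optimal. This includes the minimizer of $\hat f$ over $\mathcal S_d$, and every minimizer over its matrices of rank at most $r$.*

Part (b) is standard. It shows that dropping either the rank bound or efficiency restores the optimal rate. The next two theorems assume
$$2\le r\le k,\qquad \varepsilon\le\alpha/9,\qquad 81(k+1)\,\varepsilon\le\beta_\varepsilon.\tag{3}$$
The last two conditions hold for all sufficiently small $\varepsilon$.

**Theorem 2 (black-box regularizer).** *Assume (3), and let $d\ge3+128k\ln(4k(Q+1))$. Consider a randomized algorithm that uses at most $N$ samples and at most $Q$ queries to the value, subgradient and proximal oracles of $R$. Its computation is otherwise unlimited. If it succeeds on every $d\times d$ instance satisfying Assumption 1, then $N\ge N^*/2000$.*

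**Theorem 3 (explicit regularizer).** *Fix $r,k$ and rational $\alpha,\sigma,\varepsilon,L,\beta$ satisfying (3), where $L$ or $\beta$ may also be infinite. Consider the instances satisfying Assumption 1 in which $R$ is a Huber function (defined in Section 3.2) of the distance to a polyhedron given by rational inequalities. Unless NP = RP, every polynomial-time algorithm that succeeds on all of them with at most $N$ samples has $N\ge N^*/2000$.*

For example, when $\alpha=\sigma=L=1$, $\beta=\infty$ and $r=2$, the efficient sample complexity is
$$\Theta\Big(\frac1\varepsilon+\frac1{k\varepsilon^2}\Big).$$
In general, $O(\sigma^2/\alpha\varepsilon)$ samples force $k=\Omega(r\beta_\varepsilon/\alpha)$. Hence the output rank of the method in [10] is optimal among sample-optimal methods, up to its logarithmic factor.

The last theorem shows that the gap needs neither a contrived regularizer nor unusual noise. In it, the algorithm reads the binary digits of its samples.

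**Theorem 4 (low-rank and sparse estimation).** *Fix $\gamma\in(0,1)$ and $C>0$. Consider Problem (2), where each sample is $\bar M$ plus a matrix of independent standard Gaussians. Restrict to instances in which $|\bar M_{ij}|\le d$ and $X^*$ has rank two and at most $d^\gamma$ nonzero entries. Unless NP = RP, no algorithm with running time $\mathrm{poly}(d,1/\varepsilon)$ and at most $d^C\varepsilon^{-2+\gamma}$ samples returns an $(\varepsilon,d^{1-\gamma})$-solution with probability at least $3/4$ on all these instances.*

For these instances $\sigma\le d$ and $L=d$. By Theorem 1, $O(d^4/\varepsilon^2)$ samples efficiently give rank two, and $O(d^2/\varepsilon)$ samples efficiently give rank at most $d$. So neither exponent in Theorem 4 can be improved.

We note the limits of these statements. Theorems 2 and 3 use heavy-tailed noise, which the variance bound of [10] allows. Theorem 4 determines the power of $\varepsilon$ for Gaussian noise, but not the power of $d$. We prove no lower bound for $r=1$.

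## 3 Analysis

### 3.1 Upper bound

The two lemmas below hold for any $\alpha$-strongly convex $f=G+R$ in which $G$ is $\beta_G$-smooth and $R,X^*$ are as in Assumption 1. Steps 3–5 can therefore follow any solver for such objectives. In Model (1), $\beta_G=\alpha$.

**Lemma 1 (small tail).** *Suppose $\hat X\in\mathcal S_d$ satisfies*
$$f(\hat X)+\nu\,\mathrm{Tr}\,\hat X\le f(X^*)+\nu\,\mathrm{Tr}\,X^*+\varepsilon_0.\tag{4}$$
*Then $f(\hat X)-f(X^*)\le4\varepsilon_0$, $\ \|\hat X-X^*\|^2\le8\varepsilon_0/\alpha$, and $t^2\le4r\varepsilon_0/\alpha$.*

*Proof.* Let $\Delta=f(\hat X)-f(X^*)$ and $D=\|\hat X-X^*\|$. Strong convexity gives $\alpha D^2/2\le\Delta$. If $\Pi$ projects onto the range of $X^*$, then
$$\mathrm{Tr}\,\hat X-t=\sum_{i\le r}\lambda_i\ge\langle\Pi,\hat X\rangle\ge\mathrm{Tr}\,X^*-\sqrt r\,D.$$
Together with (4), this gives
$$\Delta+\nu t\le\varepsilon_0+\nu\sqrt r\,D\le\varepsilon_0+\frac{\nu^2r}\alpha+\frac{\alpha D^2}4\le2\varepsilon_0+\frac\Delta2.$$
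All three bounds follow. ∎

**Lemma 2 (rounding).** *Let $\varepsilon_0=10^{-5}\varepsilon\big/\big(1+\frac rk\cdot\frac{\beta_G+\beta_\varepsilon}\alpha\big)$, and suppose (4) holds. Then Steps 3–5 return $X\in\mathcal S_d$ of rank at most $k$ with $\mathbb Ef(X)-f(X^*)\le\varepsilon/8$.*

*Proof.* The case $t=0$ follows from Lemma 1, so let $t>0$. Define the increasing concave function
$$\omega(v)=\frac{\beta_G}2v+\min\Big\{\frac\beta2v,\ L\sqrt v\Big\}.$$
By smoothness and Lipschitz continuity, every random $Z\in\mathcal S_d$ satisfies
$$\mathbb Ef(Z)\le f(\mathbb EZ)+\omega\big(\mathbb E\|Z-\mathbb EZ\|^2\big).\tag{5}$$

Put $v=48r\varepsilon_0/(\alpha k)$. The matrix $Y$ lies in $\mathcal S_d$, has rank at most $r+j$, and has mean $\hat X$. Since $j\ge k/2$,
$$\mathbb E\|Y-\hat X\|^2\le\frac{t^2}j\le\frac{4r\varepsilon_0}{\alpha j}\le v.$$
Hence $\mathbb Ef(Y)-f(X^*)\le4\varepsilon_0+\omega(v)$. If $k\ge2r$, then $r+j=k$ and $X=Y$.

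Now let $k<2r$, so that $j=r$. Both $X$ and $2Y-X$ are positive semidefinite and have the same trace as $Y$. In particular $f(2Y-X)\ge f(X^*)$. Applying (5) to the uniform distribution on these two matrices gives
$$f(X)-f(X^*)\le2\big(f(Y)-f(X^*)\big)+2\omega(\|X-Y\|^2).$$
By the Eckart–Young theorem, $\|X-Y\|^2=2\sum_{i>r}\mu_i^2\le2\|Y-X^*\|^2$. The expectation of the right side is at most $2(8+4)\varepsilon_0/\alpha\le v$.

In both cases, therefore, $\mathbb Ef(X)-f(X^*)\le8\varepsilon_0+4\omega(v)$. Since $L\sqrt v\le\varepsilon/64+16L^2v/\varepsilon$, this is at most
$$\frac\varepsilon{16}+8\varepsilon_0+64(\beta_G+\beta_\varepsilon)v\le\frac\varepsilon8.\qquad∎$$

*Proof of Theorem 1.* Let $\xi=\alpha(\hat M-\bar M)$. With $N$ samples, $\mathbb E\|\xi\|^2\le\sigma^2/N$. The functions $\hat f$ and $f-\langle\xi,\cdot\rangle$ differ by a constant.

For (a), choose $\varepsilon_0$ as in Lemma 2, and let $e$ be the suboptimality of $\hat X$ for $f+\nu\,\mathrm{Tr}$. By strong convexity,
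$$e\le\frac{\varepsilon_0}4+\|\xi\|\sqrt{\frac{2e}\alpha}\le\frac{\varepsilon_0}4+\frac e2+\frac{\|\xi\|^2}\alpha.$$
With probability at least $7/8$ we have $\|\xi\|^2\le\alpha\varepsilon_0/4$. Then $e\le\varepsilon_0$, so (4) holds. Lemma 2 and Markov's inequality finish the proof.

For (b), the error $e=f(X)-f(X^*)$ satisfies $e\le\|\xi\|\sqrt{2e/\alpha}$. Thus $e\le2\|\xi\|^2/\alpha$, and Markov's inequality applies again. ∎

### 3.2 The hard instances

Our noise is a rare spike, a standard device in lower bounds for mean estimation [7]. We first dispose of the known term in $N^*$.

Take $R=0$. Compare the constant sample $0$ with samples that equal $3\sqrt{\varepsilon/\alpha}\,E_{11}/p$ with probability $p=\min\{1,9\alpha\varepsilon/\sigma^2\}$ and $0$ otherwise. Both instances satisfy Assumption 1. In each, every $\varepsilon$-optimal point is within $\sqrt{2\varepsilon/\alpha}$ of the mean, so the two instances have no common solution.

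If $Np\le1/4$, a successful algorithm fed only zeros would solve the first instance with probability at least $3/4$ and the second with probability at least $1/2$. This is impossible, so
$$N\ge\frac{\sigma^2}{36\alpha\varepsilon}.\tag{6}$$

We turn to the second term. Let $q=r-1$, $m=d-1$ and $\rho=\sqrt{\varepsilon/\beta_\varepsilon}$. Fix a rational $\delta$ with
$$8\rho\sqrt{k+1}\le\delta\le9\rho\sqrt{k+1}.$$
By (3), $\delta\le1$. For $Y\in\mathbb S^m$ write $[Y]=\mathrm{diag}(1-\delta,\ \delta Y)$, and use the same notation for sets. Define the Huber function $H(s)=\max_{0\le y\le L}\{ys-y^2/(2\beta)\}$. For a nonempty closed convex set $\mathcal C\subseteq\mathbb S^m$, let
$$R_{\mathcal C}(X)=H\big(\mathrm{dist}(X,[\mathcal C])\big).$$
This is the Moreau envelope of $L\,\mathrm{dist}(\cdot,[\mathcal C])$ with parameter $1/\beta$, with the usual reading of infinite values. It is therefore convex, $L$-Lipschitz and $\beta$-smooth.

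Call $W\in\mathbb S^m$ *flat* if $qW$ is an orthogonal projector of rank $q$. Given a flat $W\in\mathcal C$, the instance $I(\mathcal C,W)$ has regularizer $R_{\mathcal C}$ and the following samples. Put
$$M_0=[0]+\frac{4\varepsilon}{\alpha\delta}I,\qquad p=\min\Big\{1,\frac{\alpha^2\delta^2}{q\sigma^2}\Big\}.$$
A sample equals $M_0+\mathrm{diag}(0,\delta W/p)$ with probability $p$, and $M_0$ otherwise.

A *certificate for $\mathcal C$* is a matrix $X\in\mathcal S_d$ of rank at most $k$ with
$$\mathrm{Tr}\,X\ge1-\frac\delta4,\qquad\mathrm{dist}(X,[\mathcal C])<\frac\delta{4\sqrt{k+1}}.$$
Finally, let $\mathcal B=\{Y\in\mathbb S^m:\|Y\|\le1/(2\sqrt k)\}$.

**Lemma 3 (certificates).**

*(a) The instance $I(\mathcal C,W)$ satisfies Assumption 1. Suppose an algorithm succeeds on it with*
$$N\le\frac1{1000}\cdot\frac{r\sigma^2\beta_\varepsilon}{k\alpha^2\varepsilon}\tag{7}$$
*samples. Then, fed only copies of $M_0$, it outputs a certificate for $\mathcal C$ with probability at least $1/2$.*

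*(b) No set $\mathcal C\subseteq\mathcal B$ has a certificate.*

*Proof.* (a) Since $\|W\|^2=1/q$, we have $\alpha^2\mathbb E\|M-\bar M\|^2=\alpha^2\delta^2(1-p)/(pq)\le\sigma^2$. Also $\bar M=[W]+\frac{4\varepsilon}{\alpha\delta}I$, so
$$f(X)-f([W])=\frac\alpha2\|X-[W]\|^2+\frac{4\varepsilon}\delta(1-\mathrm{Tr}\,X)+R_{\mathcal C}(X).$$
Each term is nonnegative on $\mathcal S_d$. Thus $X^*=[W]$, which has rank at most $r$.

Taking $y=\varepsilon/\rho\le L$ in the definition of $H$ gives $H(s)\ge\varepsilon s/\rho-\varepsilon/2$. So $H(s)\le\varepsilon$ implies $s<2\rho\le\delta/(4\sqrt{k+1})$. Every $(\varepsilon,k)$-solution is therefore a certificate.

Since $q\ge r/2$ and $k+1\le3k/2$, inequality (7) gives $Np\le243/1000$. Replacing all samples by $M_0$ thus changes the run with probability less than $1/4$.

(b) Suppose $X$ is a certificate. Let $\Pi$ project onto the range of its lower right $m\times m$ block, so $\mathrm{rank}(\Pi)\le k$. For $Y\in\mathcal B$ we have $\langle\Pi,Y\rangle\le1/2$, and hence
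$$\langle\mathrm{diag}(1,\Pi),\,X-[Y]\rangle=\mathrm{Tr}\,X-(1-\delta)-\delta\langle\Pi,Y\rangle\ge\frac\delta4.$$
By Cauchy–Schwarz, $\|X-[Y]\|\ge\delta/(4\sqrt{k+1})$, a contradiction. ∎

In view of (6), Theorems 2 and 3 follow once we rule out (7).

### 3.3 Black-box setting

We hide $W$ by a random rotation, in the manner of [16]. We use the following concentration inequality [14]: if $F$ is 1-Lipschitz on the unit sphere of $\mathbb R^m$ and $u$ is uniform, then
$$\Pr[F(u)\ge\mathbb EF+s]\le e^{-(m-2)s^2/2}.$$

*Proof of Theorem 2.* Suppose (7) holds. Let $W=\frac1q\sum_{i\le q}u_iu_i^\top$ for a uniformly random orthonormal frame, and let $\mathcal C_W=\mathrm{conv}(\mathcal B\cup\{W\})$.

The projection of a query $X$ onto $[\mathcal C]$ determines the value, the least-norm subgradient and every proximal point of $R_{\mathcal C}$ at $X$. We may therefore give the algorithm this projection. It equals $[\mathrm{proj}_{\mathcal C}(Y)]$, where $\delta Y$ is the lower right block of $X$.

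Let $b=1/(2\sqrt k)$. The projections of $Y$ onto $\mathcal B$ and $\mathcal C_W$ coincide if $\|Y\|\le b$. By the optimality condition for projections, they also coincide if $\|Y\|>b$ and $\langle W,U\rangle\le b$, where $U=Y/\|Y\|$.

For fixed $U$ of unit norm, the function $u\mapsto u^\top Uu$ is 2-Lipschitz on the sphere. Its mean is $\mathrm{Tr}(U)/m\le m^{-1/2}\le b/2$. A union bound over $u_1,\dots,u_q$ gives
$$\Pr[\langle W,U\rangle>b]\le q\,e^{-(m-2)/(128k)}\le\frac1{4(Q+1)}.$$

Run the algorithm on copies of $M_0$ with the oracle for $\mathcal B$, enforcing its budgets. This run is independent of $W$. With probability at least $3/4$, the two projections coincide at all $Q$ queries and at the output. In that event the run with $\mathcal C_W$ is identical, and its output is equally far from $[\mathcal C_W]$ and from $[\mathcal B]$. By Lemma 3(b), that output is not a certificate for $\mathcal C_W$.

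So a certificate is produced with probability at most $1/4$ on average over $W$. This contradicts Lemma 3(a). ∎

### 3.4 Explicit setting

A Label Cover instance is a bipartite graph with edge set $E$ and maps $\pi_e:\Sigma\to\Sigma$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. We use the following consequence of the PCP theorem and parallel repetition [2, 17]. For every $\eta>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges.

Encoding such games as quadratic maximization over a polytope goes back to [3].

*Proof of Theorem 3.* Take $\eta=1/(4k)$ and let $n=|E|$. For a symmetric matrix $Y$ indexed by $E\times\Sigma$, put $y_e(a)=nY_{(e,a),(e,a)}$. Let $\mathcal C_0$ be the polytope of entrywise nonnegative $Y$ such that:

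- each $y_e$ is a probability vector;
- $\sum_bY_{(e,a),(e',b)}=y_e(a)/n$ for all $e,e',a$;
- $y_e=y_{e'}$ whenever $e,e'$ share their left end;
- the image distributions $\pi_ey_e$ and $\pi_{e'}y_{e'}$ agree whenever $e,e'$ share their right end.

Let $\mathcal C=\{\frac1qI_q\otimes Y:Y\in\mathcal C_0\}$.

Suppose a labeling satisfies all edges. Let $z$ indicate the pairs $(e,a)$ in which $a$ labels the left end of $e$. Then $zz^\top/n$ is a rank-one projector in $\mathcal C_0$, so $\mathcal C$ contains a flat matrix.

Suppose instead that no labeling satisfies more than an $\eta$ fraction, and let $Y\in\mathcal C_0$. Label the vertices independently, drawing left labels from $y_e$ and right labels from $\pi_ey_e$. Edge $e$ is satisfied with probability $\|\pi_ey_e\|_2^2\ge\|y_e\|_2^2$. By nonnegativity and the row sums,
$$\|Y\|^2\le\sum_{e,e',a}\Big(\frac{y_e(a)}n\Big)^2=\frac1n\sum_e\|y_e\|_2^2\le\eta.$$
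Hence $\mathcal C\subseteq\mathcal B$.

Now suppose a successful polynomial-time algorithm obeys (7). Reject if $\mathcal C$ is empty. Otherwise run the algorithm, within its time bound, on $R_{\mathcal C}$ and copies of $M_0$, and accept if it outputs a certificate. This test takes polynomial time, since the squared distance to a rational polytope is the value of a convex quadratic program [13].

By Lemma 3, we accept with probability at least $1/2$ in the first case and never in the second. Thus NP = RP. ∎

## 4 Application to Low-rank and Sparse Matrix Estimation

In Problem (2) the regularizer is fixed, so a hard problem must be encoded in $\bar M$. We encode a formula in the large entries of $\bar M$ and a satisfying assignment in a perturbation too small to detect.

We reduce from positive one-in-three satisfiability, which is NP-complete [19]. An instance has $n$ variables and $\ell$ clauses of three variables each, and every clause must contain exactly one true variable. Let $a_i\in\mathbb F_3^\ell$ indicate the clauses containing variable $i$. For $w\in\{0,1\}^n$ put
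$$u_i(w)=\sum_{l\le i}w_la_l.$$
Then $w$ is satisfying if and only if $u_n(w)=\mathbf 1$.

### 4.1 Decoding from short lists

We track the partial sums $u_i(w)$ through a family of additive hash functions. Umans [21] used pseudorandom graphs in a similar spirit to obtain nearly linear gaps without PCPs.

We need the following theorem of Guruswami, Umans and Vadhan [11, Theorem 3.3]. Let $\mathbb F_P$ be a finite field, let $\psi$ be an irreducible polynomial of degree $\ell$ over it, and let $D,j$ be positive integers. For $p\in\mathbb F_P$ and a polynomial $\varphi$ of degree less than $\ell$, put
$$h_p(\varphi)=\big((\varphi^{D^i}\bmod\psi)(p)\big)_{i=0}^{j-1}\in\mathbb F_P^{\,j}.$$
Then every set $T$ of at most $D^j$ such polynomials satisfies
$$\sum_p|h_p(T)|\ge\big(P-(\ell-1)(D-1)j\big)|T|.$$
These maps are additive when $D$ is a power of the characteristic, as noted in [6].

**Lemma 4 (hash functions).** *Fix $\gamma\in(0,1)$ and put $\theta=1/(15n)$. In time polynomial in $n$ and $\ell$ one can compute integers $k,d,P$, an abelian group $\mathbb H$, and $P$ additive maps $h_p:\mathbb F_3^\ell\to\mathbb H$, such that*
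$$k\ge d^{1-\gamma},\qquad d\ge45nP|\mathbb H|,\qquad(nP+4)^2\le d^\gamma,\qquad d\le\mathrm{poly}(n,\ell),$$
*and*
$$\sum_p|h_p(T)|\ge(1-\theta/3)P|T|\quad\text{whenever }|T|\le23nk.\tag{8}$$

*Proof.* Let $j\ge2$ be a constant, and let $B$ be the least power of $3$ with $B\ge45n\ell j$. Take
$$D=B^j,\quad P=B^{j+1},\quad\mathbb H=\mathbb F_P^{\,j},\quad k=B^{j^2-1},\quad d=B^{(j+1)^2+1}.$$
View $\mathbb F_3^\ell$ as a set of polynomials of degree less than $\ell$. The field and $\psi$ can be constructed in polynomial time, because the characteristic is fixed.

We have $D^j=Bk\ge23nk$ and $\ell Dj/P\le\theta/3$, which gives (8). Also $d=BP|\mathbb H|$ and $nP+4\le B^{j+2}$. The remaining inequalities hold once $j$ is large enough in terms of $\gamma$. ∎

The next lemma says that the formula is satisfiable if every pair of hash functions can be routed through the same short weighted lists.

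**Lemma 5 (decoding).** *For all $p$ and $1\le i\le n$, let $y_{p,i}:\mathbb H\to\mathbb R_{\ge0}$ have at most $k$ nonzero values and sum at most $2$. Let $y_{p,n}$ vanish outside $h_p(\mathbf1)$. Suppose that for every ordered pair $(p,p')$ there is a nonnegative measure $\mu_{pp'}$ on $\{0,1\}^n$ of mass $1/2$ such that, for all $i$ and $u$,*
$$\mu_{pp'}\{w:u_i(w)=u\}\le\min\big\{y_{p,i}(h_p(u)),\ y_{p',i}(h_{p'}(u))\big\}.\tag{9}$$
*Then the formula is satisfiable.*

*Proof.* For $i\ge1$, let $c_i(u)$ be the $\lceil\theta P\rceil$-th largest of the $P$ numbers $y_{p,i}(h_p(u))$. Let $c_0(0)=1/2$ and $c_0(u)=0$ for $u\ne0$. We claim that
$$\sum_uc_i(u)\le3/\theta.\tag{10}$$
This is clear for $i=0$. For $i\ge1$ and $x>0$, put $T=\{u:c_i(u)\ge x\}$ and $A_p=\{z:y_{p,i}(z)\ge x\}$. Each $u\in T$ has $h_p(u)\notin A_p$ for at most $(1-\theta)P$ indices $p$. So for $T'\subseteq T$ with $|T'|\le23nk$, inequality (8) gives
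$$(1-\theta/3)P|T'|\le\sum_p|h_p(T')|\le\sum_p|A_p|+(1-\theta)P|T'|.$$
Therefore
$$|T'|\le\frac3{2\theta P}\sum_p|A_p|\le22.5\,nk.$$
It follows that $|T|<23nk$, so this bound applies to $T$ itself. Integrating its first inequality over $x>0$ proves (10).

We now trim each measure $\mu_{pp'}$ in rounds $i=1,\dots,n$. In round $i$, whenever a class $\{w:u_i(w)=u\}$ has mass greater than $c_i(u)$, we scale it down to mass $c_i(u)$.

At the start of round $i$, this class has mass at most $c_{i-1}(u)+c_{i-1}(u-a_i)$. By (9), it is trimmed only if both $y_{p,i}(h_p(u))$ and $y_{p',i}(h_{p'}(u))$ exceed $c_i(u)$. This happens for at most a $\theta^2$ fraction of the pairs $(p,p')$. The average mass lost in round $i$ is therefore at most
$$\theta^2\sum_u\big(c_{i-1}(u)+c_{i-1}(u-a_i)\big)\le6\theta.$$

The average total loss is at most $6n\theta=2/5<1/2$. So some $w$ keeps positive mass, and $c_n(u_n(w))>0$. This means that $h_p(u_n(w))=h_p(\mathbf1)$ for at least $\theta P$ indices $p$.

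If $u_n(w)\ne\mathbf1$, the set $T=\{u_n(w),\mathbf1\}$ would have $\sum_p|h_p(T)|\le(2-\theta)P$, contrary to (8). Hence $w$ is satisfying. ∎

### 4.2 The matrix instance

For each $p$, build a layered graph with nodes $(p,i,z)$, where $0\le i\le n$ and $z\in\mathbb H$. Keep only $z=0$ in layer $0$ and only $z=h_p(\mathbf1)$ in layer $n$. For $b\in\{0,1\}$, draw an arc with label $b$ from $(p,i-1,z)$ to $(p,i,z+b\,h_p(a_i))$ whenever both nodes exist. Let $E_{p,i}$ be the set of arcs entering layer $i$, and let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the arcs entering and leaving a node $v$.

By Lemma 4, these graphs have at most $d-4$ nodes and arcs in total. We index the coordinates of $\mathbb R^d$ by four symbols $0,+,-,s$, by the arcs, and by unused padding. Write $\chi_A$ for the indicator vector of a set $A$ of coordinates.

Fix $0<\delta\le d^{-2}$ with $\sqrt\delta$ rational. Let $Z=\sum_ccc^\top$, where $c$ ranges over the following vectors:

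- $\chi_+-\sqrt\delta\,\chi_0-\chi_s$ and $\chi_--\sqrt\delta\,\chi_0+\chi_s$;
- $\chi_s-\chi_{E_{p,1}}$, for each $p$;
- $\chi_{\mathrm{in}(v)}-\chi_{\mathrm{out}(v)}$, for each node $v$ in layers $1,\dots,n-1$.

We say that $+$ and $-$ *conflict*. Two distinct arcs $e\in E_{p,i}$ and $e'\in E_{p',i}$ *conflict* if $p=p'$ or if their labels differ. Define a symmetric matrix $S$ as follows. Its entry is $0$ on conflicting pairs. It is $-1$ when one index is $-$ and the other is $s$ or an arc. It is $1$ elsewhere. Put
$$\Phi(X)=\sum_{i,j}\big(|X_{ij}|-S_{ij}X_{ij}\big)+\sum_cc^\top Xc=\|X\|_1-\langle S-Z,X\rangle.$$
Every summand is nonnegative when $X\succeq0$. In this way the $\ell_1$ penalty enforces the sign and zero constraints of a lifted flow relaxation in the style of [15].

Let $x=\chi_0+\sqrt\delta(\chi_++\chi_-)$ and
$$M_0=S-Z+\tfrac12xx^\top.$$
This matrix can be computed from the formula.

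A satisfying assignment $w$ labels one path from layer $0$ to layer $n$ in each graph. Let $A_w$ be the set of the $nP$ arcs on these paths, and put
$$x_w=\chi_s+\chi_+-\chi_-+\chi_{A_w},\qquad X_w=\tfrac12\big(xx^\top+\delta x_wx_w^\top\big),\qquad M_w=S-Z+X_w.$$

**Lemma 6 (completeness).** *Let $w$ be satisfying and let $\bar M=M_w$. Then the objective of (2) satisfies*
$$f(X)-f(X_w)=\tfrac12\|X-X_w\|^2+\Phi(X).\tag{11}$$
*The optimum is $X_w$, the instance meets the restrictions of Theorem 4, and $\|M_w-M_0\|\le\delta d/2$.*

*Proof.* Both $x$ and $x_w$ are orthogonal to every vector $c$. We have $(X_w)_{+-}=(\delta-\delta)/2=0$, and $A_w$ contains no conflicting arcs. Every nonzero entry of $X_w$ has the sign prescribed by $S$. Hence $\Phi(X_w)=0$, and expanding the square in (2) gives (11).

Since $\mathrm{Tr}\,X_w\le(1+2\delta+\delta d)/2\le1$, the matrix $X_w$ is feasible and therefore optimal. It has rank two and at most $(nP+4)^2\le d^\gamma$ nonzero entries. The entries of $M_w$ are at most $P+4\le d$ in absolute value. Finally, $\|M_w-M_0\|=\delta\|x_w\|_2^2/2\le\delta d/2$. ∎

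From now on, set
$$\zeta=\frac1{40d^2},\qquad\varepsilon=\frac{\delta\zeta^2}8=\frac\delta{12800\,d^4}.$$
The point is that $\varepsilon$ is linear in $\delta$, while detecting the perturbation takes $\delta^{-2}/\mathrm{poly}(d)$ samples.

**Lemma 7 (soundness).** *If some $X\succeq0$ has rank at most $k$, $X_{00}\ge1/4$ and $\Phi(X)\le\varepsilon$, then the formula is satisfiable.*

*Proof.* We construct the lists and measures of Lemma 5.

*Step 1: $X_{ss}\ge\delta/8$.* Write $X$ as the Gram matrix of vectors $v_i$, and let $a=\sqrt\delta\,\|v_0\|$. Then $a\ge\sqrt\delta/2$ and $\sqrt\varepsilon\le a/40$. The vectors $v_\pm$ are within $\sqrt\varepsilon$ of $\sqrt\delta\,v_0\pm v_s$. If $\|v_s\|^2<\delta/8$, then $\|v_s\|^2<a^2/2$, and
$$X_{+-}\ge a^2-\|v_s\|^2-4a\sqrt\varepsilon-\varepsilon>\varepsilon.$$
This contradicts $|X_{+-}|\le\Phi(X)$.

*Step 2: approximate flow conservation.* The matrix $Y=X/X_{ss}$ has $\Phi(Y)\le\zeta^2$. Write it as the Gram matrix of vectors $g_i$, so that $\|g_s\|=1$, and let $g(A)=\sum_{e\in A}g_e$. For all $p$ and all nodes $v$ in layers $1,\dots,n-1$,
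$$\|g_s-g(E_{p,1})\|\le\zeta,\qquad\|g(\mathrm{in}(v))-g(\mathrm{out}(v))\|\le\zeta.\tag{12}$$
Over all ordered pairs of arcs, the negative parts of the entries $Y_{ee'}$ sum to at most $\zeta^2$. So do the values $|Y_{ee'}|$ over conflicting pairs.

Summing (12) gives $\|g(E_{p,i})-g_s\|\le d\zeta$. Consequently, every $A\subseteq E_{p,i}$ satisfies
$$\|g(A)\|^2\le\|g(E_{p,i})\|^2+\zeta^2\le4.\tag{13}$$

*Step 3: the lists.* Call an arc $e$ *large* if $\|g_e\|>\zeta$. Distinct arcs of $E_{p,i}$ conflict, so the principal submatrix of $Y$ on the large arcs of $E_{p,i}$ is strictly diagonally dominant. It is thus nonsingular, and $E_{p,i}$ has at most $k$ large arcs.

For $e\in E_{p,i}$, let $m_e=Y_{es}+3d\zeta$. For every $p'$,
$$0\le\sum_{e'\in E_{p',i}}\max\{Y_{ee'},0\}\le\langle g_e,g(E_{p',i})\rangle+\zeta^2\le Y_{es}+2d\zeta+\zeta^2\le m_e.\tag{14}$$
Moreover, $\sum_{e\in E_{p,i}}m_e\le1+d\zeta+3d^2\zeta\le2$.

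Let $y_{p,i}(z)$ be the sum of $m_e$ over the large arcs entering $(p,i,z)$. These functions meet the conditions on the lists in Lemma 5.

*Step 4: the measures.* Fix $p,p'$, possibly equal, and form the layered product of their two graphs. Its nodes are pairs of nodes in the same layer, and its arcs are the pairs $(e,e')\in E_{p,i}\times E_{p',i}$. There are at most $d^2$ of each. Regard $Y_{ee'}$ as a signed flow on $(e,e')$.

The flow leaving the source is $\langle g(E_{p,1}),g(E_{p',1})\rangle\ge1-3\zeta$. At an interior node $(v,v')$, the inflow is $\langle g(\mathrm{in}(v)),g(\mathrm{in}(v'))\rangle$, and the outflow has the same form. By (12) and (13), they differ by at most $4\zeta$.

The net flow across every cut separating source from sink is therefore at least $1-4d^2\zeta=0.9$. The forward arcs of the cut carry at least $0.9-\zeta^2$.

Call $(e,e')$ *heavy* if $Y_{ee'}\ge10\zeta$. The other forward arcs contribute at most $10d^2\zeta=1/4$. So the heavy arcs, with capacities $Y_{ee'}$, give every cut capacity at least $1/2$. By the max-flow min-cut theorem they support a nonnegative flow of value $1/2$, which we decompose into paths.

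The two arcs of a heavy pair do not conflict, since $10\zeta>\zeta^2$. They therefore have the same label. Both are large, by (13) and Cauchy–Schwarz. Each path thus spells one word $w$, and by additivity it visits $(p,i,h_p(u_i(w)))$ and $(p',i,h_{p'}(u_i(w)))$ in layer $i$.

Let $\mu_{pp'}(w)$ be the weight of the path spelling $w$. The capacity bound (14), applied to each of the two coordinates, gives (9). Lemma 5 completes the proof. ∎

*Proof of Theorem 4.* Suppose such an algorithm exists. Given a formula, build $M_0$ with $\delta=d^{-2J}$, where $J$ is a constant integer with $J\gamma\ge6+C/2$. Both $d$ and $1/\varepsilon$ are polynomial in the size of the formula.

Run the algorithm, within its time bound, on Gaussian samples with mean $M_0$. It reads polynomially many digits, which can be simulated in polynomial time up to total variation distance $1/8$. Accept if the output satisfies the hypotheses of Lemma 7. These can be checked in polynomial time. By that lemma, an unsatisfiable formula is never accepted.

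Now suppose $w$ is satisfying. By Pinsker's inequality and Lemma 6, the total variation distance between $N\le d^C\varepsilon^{-2+\gamma}$ samples with mean $M_0$ and $N$ samples with mean $M_w$ is at most
$$\frac{\sqrt N}2\|M_w-M_0\|\le3200\,d^{5+C/2}\varepsilon^{\gamma/2}\le\frac{3200}d\le\frac18.$$
The last step uses $d\ge45^{10}$, which holds by the choice in Lemma 4.

On samples with mean $M_w$, the algorithm returns an $(\varepsilon,d^{1-\gamma})$-solution $X$ with probability at least $3/4$. Such an $X$ has rank at most $k$. By (11), it also has $\Phi(X)\le\varepsilon$ and $X_{00}\ge1/2-\sqrt{2\varepsilon}\ge1/4$.

We therefore accept with probability at least $3/4-1/8-1/8=1/2$. Hence NP = RP. ∎
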